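# A Short Convergence Proof for a Two-Step Method for Pseudomonotone Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence of Chen's two-step extragradient method for solvable generalized variational inequalities in $R^n$ whose mapping is pseudomonotone and continuous with compact values. A single application of the Cauchy–Schwarz inequality handles all admissible stepsizes, and the limit argument needs no case distinction. For a Lipschitz continuous mapping satisfying a local error bound, we also obtain an $O(1/\sqrt{k})$ bound on the distance to the solution set, and $R$-linear convergence when the problem is unconstrained. The contraction factor originally stated for the unconstrained case is shown to be incorrect and is replaced by a valid one.

## 1. Introduction

Let $X\subset R^n$ be nonempty, closed, and convex, and let $F$ assign a nonempty set $F(x)\subset R^n$ to each $x\in X$. The generalized variational inequality (GVI) asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with

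$$\langle \omega^*,x-x^*\rangle\ge 0,\quad \forall x\in X. \tag{1}$$

We write $X^*$ for the set of such points $x^*$. For single-valued $F$ this is the classical variational inequality, a standard model of economic and traffic equilibrium [1].

Many methods for (1) descend from the extragradient method of Korpelevich [2]. In the variants considered here, a line search produces a halfspace $H$ that contains $X^*$ but not the current iterate $x$. Iusem and Svaiter [3] move to $P_X(P_H(x))$, and Solodov and Svaiter [4] move to $P_{X\cap H}(x)$, where $P$ denotes the orthogonal projection. Wang, Xiu, and Wang [5] allowed a whole range of stepsizes in the second step. Chen [6] extended their method to multivalued mappings and proved its global convergence [6, Theorem 14]. A related multivalued framework is due to Fang and He [7].

For the updates of [3] and [4], short proofs of descent are known. The first follows from nonexpansiveness. The second can be reduced to the identity $P_{X\cap H}(x)=P_{X\cap H}(P_H(x))$ for $x\in X$; see [4] and [8, Lemma 2.5 and Section 3]. Each of these arguments treats one update. To treat the whole range, the analysis in [6], which follows [5], introduces a gain function of the stepsize, differentiates it, uses the monotonicity of its derivative, and locates its maximizer geometrically. Convergence is then deduced by distinguishing whether or not the line search steps tend to zero, as is also done in [9, Theorem 4.10]. It is natural to ask whether the whole range can be handled as cheaply as a single update.

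In this paper we show that it can. We prove Theorem 14 of [6] in full, that is, for every admissible choice of stepsizes and selections, when $X^*\neq\emptyset$ and $F$ is pseudomonotone and continuous with compact values. The proof rests on two observations.

1. Every admissible new iterate is at least as close to each solution as $P_H(x)$ is. This follows from the one-line estimate (12), which replaces the entire study of the gain function. Its ingredients are standard, but we have not seen it used for this purpose.
2. A trial step that passes the line search test strictly at a cluster point also passes it at nearby iterates. This removes the case distinction. The device is classical for Armijo-type methods [10].

The use of Fejér monotonicity is also classical [11, Chapter 5]. No lemma of [6] is assumed.

Section 2 collects the elementary facts that we need. Section 3 states the algorithm, proves its convergence, and derives the rates, including a correction to [6, Theorem 17(ii)]. Section 4 compares the proofs.

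## 2. Preliminaries

We begin with the basic properties of the projection.

**Lemma 1** (see [11]). *The mapping $P_X$ is nonexpansive. A point $w\in X$ equals $P_X(u)$ if and only if*

$$\langle u-w,p-w\rangle\le 0,\quad\forall p\in X. \tag{2}$$

Rearranging (2) gives the form that we use most:

$$\|P_X(u)-p\|^2\le\langle u-p,P_X(u)-p\rangle,\quad \forall u\in R^n,\ p\in X. \tag{3}$$

**Definition 2.** The mapping $F$ is called

- (i) *pseudomonotone* if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$ whenever $x,y\in X$, $u\in F(x)$, and $v\in F(y)$;
- (ii) *upper semicontinuous* if, for each $x\in X$ and each open set $V\supset F(x)$, we have $F(y)\subset V$ for all $y\in X$ near $x$;
- (iii) *lower semicontinuous* if, whenever $u^j\to u$ in $X$ and $v\in F(u)$, there are $v^j\in F(u^j)$ with $v^j\to v$;
- (iv) *continuous* if both (ii) and (iii) hold.

The next fact is well known, and we include its proof for completeness.

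**Lemma 3.** *Let $F$ be upper semicontinuous with compact values, let $\{u^j\}\subset X$ be bounded, and let $v^j\in F(u^j)$. Then $\{v^j\}$ is bounded, and $v\in F(u)$ for every cluster point $(u,v)$ of $\{(u^j,v^j)\}$.*

*Proof.* Along any subsequence on which $u^j\to u$, upper semicontinuity gives $d(v^j,F(u))\to0$, where $d$ is the Euclidean distance from a point to a set. Since $F(u)$ is compact, $v^j$ is bounded along that subsequence and its cluster points lie in $F(u)$. Every subsequence contains a subsequence of this kind, so $\{v^j\}$ is bounded. $\square$

The following assumption is in force from now on.

**Assumption 4.** The set $X^*$ is nonempty, and $F$ is pseudomonotone and continuous on $X$ with compact values.

This is Assumption 7 of [6] without the convexity of the values, which we do not need. Pseudomonotonicity enters only through its immediate consequence

$$\langle v,y-p\rangle\ge0,\quad\forall p\in X^*,\ y\in X,\ v\in F(y). \tag{4}$$

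## 3. Main Results

For $x\in X$ and $\xi\in F(x)$, the projection residue is

$$r(x,\xi)=x-P_X(x-\xi). \tag{5}$$

It is continuous in $(x,\xi)$, and $x-t\,r(x,\xi)\in X$ for $t\in[0,1]$ because $X$ is convex.

**Proposition 5.** *The pair $(x,\xi)$ solves (1) if and only if $r(x,\xi)=0$. In all cases,*

$$\langle\xi,r(x,\xi)\rangle\ge\|r(x,\xi)\|^2. \tag{6}$$

*Proof.* Use (2) with $u=x-\xi$ and $w=x$, and (3) with $u=x-\xi$ and $p=x$. $\square$

We now recall the method [6, Algorithm 9].

**Algorithm 6.** Fix $\sigma,\gamma\in(0,1)$ and $x^0\in X$, and put $k=0$.

*Step 1.* Stop if $r(x^k,\xi)=0$ for some $\xi\in F(x^k)$. Otherwise select any $\xi^k\in F(x^k)$ and put $r^k=r(x^k,\xi^k)$. Find the least integer $m\ge0$ for which some $\zeta^k\in F(x^k-\gamma^m r^k)$ satisfies

$$\langle\zeta^k,r^k\rangle\ge\sigma\|r^k\|^2. \tag{7}$$

Select any such $\zeta^k$, and put $\eta_k=\gamma^m$ and $y^k=x^k-\eta_kr^k$.

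*Step 2.* Put $x^{k+1}=P_X(x^k-\alpha_k\zeta^k)$, where $\alpha_k$ is any number for which

$$\alpha_k\ge a_k:=\frac{\langle\zeta^k,x^k-y^k\rangle}{\|\zeta^k\|^2}\qquad\text{and}\qquad\langle\zeta^k,x^{k+1}-y^k\rangle\ge0. \tag{8}$$

*Step 3.* Increase $k$ by one and return to Step 1.

By (7), $\zeta^k\ne0$ and

$$a_k\|\zeta^k\|^2=\langle\zeta^k,x^k-y^k\rangle\ge\sigma\eta_k\|r^k\|^2>0. \tag{9}$$

We first show that the line search terminates, and that its test can even be met strictly.

**Lemma 7.** *Let $x\in X$, $\xi\in F(x)$, and $r=r(x,\xi)\ne0$. Then there are an integer $m\ge0$ and $\zeta\in F(x-\gamma^mr)$ with*

$$\langle\zeta,r\rangle>\sigma\|r\|^2. \tag{10}$$

*Proof.* Lower semicontinuity provides $v^m\in F(x-\gamma^mr)$ with $v^m\to\xi$. By (6), $\langle v^m,r\rangle\to\langle\xi,r\rangle\ge\|r\|^2>\sigma\|r\|^2$. $\square$

Step 2 can also be carried out, since $\alpha_k=a_k$ satisfies (8). Indeed, nonexpansiveness gives

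$$\langle\zeta^k,x^k-P_X(x^k-a_k\zeta^k)\rangle\le a_k\|\zeta^k\|^2=\langle\zeta^k,x^k-y^k\rangle .$$

The next lemma is the key step. The point $x^k-a_k\zeta^k$ in it is the projection of $x^k$ onto the halfspace $\{u:\langle\zeta^k,u-y^k\rangle\le0\}$.

**Lemma 8.** *For every $\alpha_k$ satisfying (8) and every $p\in X^*$,*

$$\|x^{k+1}-p\|^2\le\|x^k-a_k\zeta^k-p\|^2\le\|x^k-p\|^2-a_k^2\|\zeta^k\|^2. \tag{11}$$

*Proof.* Put $e=x^{k+1}-p$. By (4), $\langle\zeta^k,y^k-p\rangle\ge0$. Adding this to the second condition in (8), and to the equality in (9), we get

$$\langle\zeta^k,e\rangle\ge0,\qquad \langle\zeta^k,x^k-p\rangle\ge a_k\|\zeta^k\|^2 .$$

The first of these, together with (3) and $\alpha_k\ge a_k$, yields

$$\|e\|^2\le\langle x^k-\alpha_k\zeta^k-p,e\rangle\le\langle x^k-a_k\zeta^k-p,e\rangle\le\|x^k-a_k\zeta^k-p\|\,\|e\|. \tag{12}$$

This proves the left inequality in (11). The right one follows by expanding the square and using $\langle\zeta^k,x^k-p\rangle\ge a_k\|\zeta^k\|^2$. $\square$

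We can now prove the main theorem of [6].

**Theorem 9.** *Under Assumption 4, every infinite sequence $\{x^k\}$ generated by Algorithm 6 converges to a point of $X^*$, and $\|r(x^k,\xi^k)\|\to0$.*

*Proof.* By (11), $\|x^k-p\|$ is nonincreasing for each $p\in X^*$, and $a_k\|\zeta^k\|\to0$. In particular $\{x^k\}$ is bounded. By Lemma 3, so is $\{\xi^k\}$, hence so are $\{r^k\}$ and $\{y^k\}$, and by Lemma 3 again so is $\{\zeta^k\}$. Thus (9) gives

$$\eta_k\|r^k\|^2\to0. \tag{13}$$

Let $(\bar x,\bar\xi)$ be any cluster point of $\{(x^k,\xi^k)\}$, attained along an index set $K$. Then $\bar\xi\in F(\bar x)$ by Lemma 3, and $r^k\to\bar r:=r(\bar x,\bar\xi)$ along $K$.

Suppose that $\bar r\ne0$. Lemma 7 gives $m$ and $\zeta\in F(\bar x-\gamma^m\bar r)$ with $\langle\zeta,\bar r\rangle>\sigma\|\bar r\|^2$. By lower semicontinuity there are $v^k\in F(x^k-\gamma^mr^k)$ with $v^k\to\zeta$ along $K$. For large $k\in K$ we then have $\langle v^k,r^k\rangle>\sigma\|r^k\|^2$, so this fixed $m$ passes the test (7) and $\eta_k\ge\gamma^m$. This contradicts (13).

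So $\bar r=0$ at every cluster point of the bounded sequence $\{(x^k,\xi^k)\}$. Hence $r^k\to0$, and $\bar x\in X^*$ by Proposition 5. Finally, $\|x^k-\bar x\|$ is nonincreasing and tends to zero along $K$, so $x^k\to\bar x$. $\square$

The proof of global convergence is now complete. We turn to the rates in [6, Theorem 17], which follow from (11) by the usual error bound argument [4, 12].

**Definition 10.** The mapping $F$ is *Lipschitz continuous* with constant $L>0$ if the Hausdorff distance between $F(x)$ and $F(y)$ is at most $L\|x-y\|$ for all $x,y\in X$.

As the values are compact, this means that each $u\in F(x)$ is within $L\|x-y\|$ of some $v\in F(y)$.

**Assumption 11.** There are $\mu,\delta>0$ such that $d(x,X^*)\le\mu\|r(x,\xi)\|$ whenever $x\in X$, $\xi\in F(x)$, and $\|r(x,\xi)\|\le\delta$.

The set $X^*$ is closed by Lemma 3 and Proposition 5. We may therefore choose a point $p^k\in X^*$ nearest to $x^k$, and we write $d_k=\|x^k-p^k\|=d(x^k,X^*)$.

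**Theorem 12.** *Let Assumptions 4 and 11 hold, let $F$ be Lipschitz continuous with constant $L$, and let Algorithm 6 generate an infinite sequence $\{x^k\}$. Put $\eta_*=\min\{1,\gamma(1-\sigma)/L\}$.*

- *(i) There is $\tau>0$ such that $d_k\le\tau/\sqrt{k+1}$ for all large $k$.*
- *(ii) If $X=R^n$, then for all large $k$,*

$$\|x^{k+1}-p^k\|^2\le q\,\|x^k-p^k\|^2,\qquad q=1-\frac{\sigma^2\eta_*^2}{L^2\mu^2(1+\mu)^2}, \tag{14}$$

*and $\{x^k\}$ converges $R$-linearly to a solution.*

*Proof.* For $t\in(0,1]$, choose $v\in F(x^k-tr^k)$ with $\|v-\xi^k\|\le Lt\|r^k\|$. By (6), $\langle v,r^k\rangle\ge(1-Lt)\|r^k\|^2$. So every trial step $t\le(1-\sigma)/L$ passes (7), and $\eta_k\ge\eta_*$. Now (9) and (11) give

$$d_{k+1}^2\le\|x^{k+1}-p^k\|^2\le d_k^2-\frac{\sigma^2\eta_*^2\|r^k\|^4}{\|\zeta^k\|^2}. \tag{15}$$

Each $d_k$ is positive because the algorithm does not stop. By Theorem 9 and Assumption 11, there is $k_0$ with $d_k\le\mu\|r^k\|$ for all $k\ge k_0$. We consider only such $k$.

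(i) Put $M=\sup_k\|\zeta^k\|$, which is finite by the proof of Theorem 9, and $c=\sigma^2\eta_*^2/(M^2\mu^4)$. By (15),

$$d_k^2-d_{k+1}^2\ge c\,d_k^4\ge c\,d_k^2d_{k+1}^2 .$$

Thus $d_{k+1}^{-2}\ge d_k^{-2}+c$, and so $d_k^{-2}\ge c(k-k_0)$. This proves (i) with $\tau=\sqrt{2/c}$ for $k\ge2k_0+1$.

(ii) Minty's argument (compare [9, Proposition 2.3]) shows that $F(p)=\{0\}$ for $p\in X^*$. Indeed, given $u\in F(p)$, choose $v^j\in F(p-u/j)$ with $v^j\to u$. Then (4) gives $\langle v^j,u\rangle\le0$, so $u=0$. Consequently,

$$\|\zeta^k\|\le L\|y^k-p^k\|\le L(d_k+\|r^k\|)\le L(1+\mu)\|r^k\|.$$

Inserting this and $\|r^k\|\ge d_k/\mu$ into (15) proves (14). In particular $0<q<1$ and $d_{k+1}^2\le q\,d_k^2$.

Let $\bar x$ be the limit of $\{x^k\}$. Since $\|x^j-p^k\|$ is nonincreasing in $j$, we have $\|\bar x-p^k\|\le d_k$. Hence

$$\|x^k-\bar x\|\le2d_k\le 2d_{k_0}\,q^{(k-k_0)/2}.\qquad\square$$

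**Remark 13.** Inequality (74) of [6] asserts (14) with $\eta_*$ replaced by $1$. We do not prove that inequality, because it is false.

Take $X=R$, $F(x)=\{x\}$, $x^0=1$, $\sigma=1/2$, and $\gamma=1/100$. Then $X^*=\{0\}$, and the hypotheses hold with $L=\mu=1$. A trial step $t$ passes (7) exactly when $t\le1/2$, so $\eta_k=1/100$. The conditions (8) force $\alpha_k=a_k$, which gives $x^{k+1}=y^k=0.99\,x^k$. The squared distance to the solution is therefore multiplied by $0.9801$ at every iteration, whereas the claimed factor is $15/16=0.9375$.

The discrepancy comes from the omission of $\eta_k^2$ in (76) and (85) of [6]. Theorem 12 shows that the $O(1/\sqrt k)$ bound and the $R$-linear convergence stated there remain true.

## 4. Discussion

Beyond the standard facts of Section 2 and Proposition 5, Theorem 9 uses only Lemmas 7 and 8. Estimate (12) takes the place of the gain function of [6] and of Lemmas 3, 4, and 11–13 of that paper. It is about as short as the known arguments for the single updates of [3] and [4], and it covers the whole range (8). Lemma 7 is used twice, once to terminate the line search and once to identify cluster points, so rejected trial points never have to be examined.

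The estimate also needs no largest admissible stepsize, and there may be none. Let $X$ be the closed unit disc in $R^2$, and take $F(x)=\{x-(2,0)\}$, $x^0=(0,1/2)$, and $\sigma=1/2$. Then $\eta_0=1$, $y^0=(1,0)$, $\zeta^0=(-1,0)$, and $a_0=1$. For every $\alpha\ge0$, the point $P_X(x^0-\alpha\zeta^0)=P_X((\alpha,1/2))$ has first coordinate less than $1$, so

$$\langle\zeta^0,P_X(x^0-\alpha\zeta^0)-y^0\rangle>0 .$$

Thus every $\alpha_0\ge1$ is admissible, and the root whose existence is asserted in [6, Lemma 12] does not exist. Theorem 9 applies to such iterations without change.

## References

[1] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[2] G. M. Korpelevich, "An extragradient method for finding saddle points and for other problems," *Matecon*, vol. 12, no. 4, pp. 747–756, 1976.

[3] A. N. Iusem and B. F. Svaiter, "A variant of Korpelevich's method for variational inequalities with a new search strategy," *Optimization*, vol. 42, pp. 309–321, 1997.

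[4] M. V. Solodov and B. F. Svaiter, "A new projection method for variational inequality problems," *SIAM Journal on Control and Optimization*, vol. 37, pp. 765–776, 1999.

[5] Y. J. Wang, N. H. Xiu, and C. Y. Wang, "Unified framework of extragradient-type methods for pseudomonotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 111, no. 3, pp. 641–656, 2001.

[6] H. Chen, "An improved two-step method for generalized variational inequalities," research article, 2013.

[7] C. Fang and Y. He, "A double projection algorithm for multi-valued variational inequalities and a unified framework of the method," *Applied Mathematics and Computation*, vol. 217, no. 23, pp. 9543–9551, 2011.

[8] J. Y. Bello Cruz, R. Díaz Millán, and H. M. Phan, "Conditional extragradient algorithms for solving variational inequalities," arXiv:1411.4338.

[9] R. S. Burachik and R. Díaz Millán, "A projection algorithm for non-monotone variational inequalities," arXiv:1609.09569.

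[10] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

[11] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[12] M. V. Solodov, "Convergence rate analysis of iteractive algorithms for solving variational inequality problems," *Mathematical Programming*, vol. 96, no. 3, pp. 513–528, 2003.
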